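\documentclass[11pt,letterpaper,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sY}{\mathsf{Y}}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\Off}{Off}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ubce}{UBCE}

\begin{document}

\title[Undecidability of the convergence of the block Jacobi methods]{Undecidability of the convergence of the block Jacobi methods under alternating generalized serial pivot strategies}
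\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the real and complex block Jacobi methods for Hermitian matrices whose sweeps alternate between two generalized serial pivot orderings. As in the known theory, a strategy is called convergent if the off-norm tends to zero for every matrix and for every choice of diagonalizing transformations with cosines bounded away from zero. Each of the two orderings is convergent on its own. We prove that no algorithm can decide whether their alternation is convergent for all block sizes. The proof associates with any finite system of subspace relations an alternating strategy that fails for the block size $b$ exactly when the system has a solution of dimension at most $b$. It follows that, for such strategies, convergence can break down at any prescribed block size, and that the real element-wise method can be convergent while the complex one is not.
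\end{abstract}

\maketitle

\section{Introduction}

The global convergence theory of the Jacobi method aims to determine which pivot strategies are safe. Forsythe and Henrici~\cite{FoHe60} proved that the serial strategies converge whenever the cosines of the rotation angles stay bounded away from zero. Larger classes of strategies were found in~\cite{Han63,Naz75,ShSc89}. Drma\v{c}~\cite{Drmac09} extended the cosine condition and the serial convergence theorem to the block method. Using the Jacobi operators of Henrici and Zimmermann~\cite{HeZi68} in their block form~\cite{Hari15}, Hari and Begovi\'{c} Kova\v{c}~\cite{HaBe17} proved convergence under the generalized serial strategies and under a related class of quasi-cyclic strategies. They then treated the complex element-wise method in~\cite{HaBe21} and the complex block method in~\cite{BeHa24}. Small matrices already show that the general problem is delicate. All cyclic strategies converge on real matrices of order four when the standard rotations are used~\cite{BeHa18}, although one sweep can reduce the off-norm arbitrarily little~\cite{Han63,BeHa17}.

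This development raises two questions. The first is whether the successive enlargements can end in a criterion that recognizes all convergent periodic strategies. The second is suggested by~\cite{BeHa24}, where the generalized serial class turns out to work over both fields and for every block partition. Is convergence a property of the pivot strategy alone, so that it always passes from real to complex matrices and from elements to blocks?

We answer both questions in the negative. It suffices to consider the quasi-cyclic strategies that use one generalized serial ordering in the odd sweeps and another in the even sweeps. Given a finite system of relations $R_a\subseteq R_p+R_q$ and $R_p\cap R_q=0$ between unknown subspaces, we construct such a strategy which is convergent for the block size $b$ if and only if the system has no solution of dimension at most $b$ (Theorem~\ref{tm:main}). This has the following consequences for the alternating strategies.
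\begin{itemize}
\item Convergence for all block sizes is algorithmically undecidable, over $\R$ and over $\C$ (Theorem~\ref{tm:undec}).
\item For every $k\geq2$, some strategy is convergent for all block sizes below $k$ and for no other block size (Corollary~\ref{cor:threshold}).
\item For every system of polynomial equations with integer coefficients, there is a strategy under which the real (complex) element-wise method is convergent exactly when the system has no real (complex) solution (Corollary~\ref{cor:poly}).
\end{itemize}
The orderings used for the block method are very close to the serial ones. Each is obtained from a relabeled column-wise ordering with permutations by moving its first pair to the end. Without these two moves the alternation always converges, by~\cite[Theorem~4.1]{BeHa24}.

Two restrictions should be kept in mind. First, our strategies have a period of two sweeps, and we do not settle the same questions for a single cyclic ordering. Second, convergence has the meaning it has in~\cite[Theorem~4.4(i)]{BeHa24}: it must hold for all diagonalizing transformations satisfying the cosine condition. Our non-convergent runs apply nontrivial transformations to zero pivot submatrices. We show that arbitrarily small perturbations of the iteration remove this degeneracy, but we do not claim that a particular implementation fails in exact arithmetic.

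The algebraic part of the argument is not new. The encoding of equations by subspaces is von Staudt's construction, which also underlies Mn\"{e}v's universality theorem~\cite{Mnev88}. K\"{u}hne and Yashfe~\cite{KuYa22} combined it with an undecidable problem about finite groups to study subspace arrangements, and Slofstra~\cite{Slof19} used finitely presented groups in a similar spirit for nonlocal games. Our source of undecidability is a theorem of Bridson and Wilton~\cite{BrWi15}. Undecidability results for products of matrices are also known~\cite{BlTs00}, but there the matrices are part of the input. Here the input consists of two lists of index pairs, and our contribution is to show that these lists alone can enforce arbitrary subspace relations.

Section~\ref{sec:method} fixes the notation. In Section~\ref{sec:stalled} we reduce convergence to a question about isotropic subspaces. The two orderings are defined in Section~\ref{sec:orderings}, and the main theorem is proved in Section~\ref{sec:conv}. Section~\ref{sec:element} transfers it to the element-wise method. Section~\ref{sec:appl} contains the applications, and Section~\ref{sec:concl} some open problems.

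\section{The block Jacobi method and the pivot strategies}\label{sec:method}

Let $\F$ be $\R$ or $\C$. For $\F=\R$, the words Hermitian and unitary mean symmetric and orthogonal. Let $\pi=(n_1,\ldots,n_m)$ be a partition of $n$, and let all $n\times n$ matrices be partitioned accordingly. The \emph{block size $b$} refers to $\pi=(b,\ldots,b)$, and $b=1$ gives the element-wise method. Pivot pairs $(i,j)$, $i\neq j$, are regarded as unordered.

An \emph{elementary} matrix for the pair $(i,j)$ is a unitary matrix $U$ that agrees with the identity outside the blocks $U_{ii},U_{ij},U_{ji},U_{jj}$. These four block positions form the \emph{pivot submatrix}. By the CS decomposition, $U_{ii}$ and $U_{jj}$ have the same smallest singular value, which we denote by $c(U)$. A \emph{run} of the block Jacobi method is a sequence of Hermitian matrices
\begin{equation}\label{run}
A^{(k+1)}=U_k^*A^{(k)}U_k,\quad k\geq0,
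\end{equation}
where $U_k$ is elementary for the $k$th pivot pair and diagonalizes the pivot submatrix of $A^{(k)}$. We write $\off(A)=\|A-\diag(A)\|_F$.

For $0<\varrho\leq1$, the class $\ubce_\pi(\varrho)$ of~\cite{HaBe17,BeHa24} consists of the elementary matrices with $c(U)\geq\varrho\gamma_{ij}$. All we need to know about the constant $\gamma_{ij}$ is that it is positive, depends only on $n_i$ and $n_j$, and tends to zero as $n_i=n_j\to\infty$.

\begin{Definition}\label{def:conv}
A pivot strategy is \emph{$\varrho$-convergent} for $\F$ and $\pi$ if $\off(A^{(k)})\to0$ for every run over $\F$ under this strategy with all $U_k\in\ubce_\pi(\varrho)$. It is \emph{convergent} if it is $\varrho$-convergent for every $\varrho$, that is, if $\off(A^{(k)})\to0$ whenever $\inf_k c(U_k)>0$.
\end{Definition}

An \emph{ordering} is a sequence containing every pivot pair exactly once. Take an enumeration $v_1,\ldots,v_m$ of the indices and, for each $z=v_k$, a \emph{list} $\lambda(z)$ containing the earlier indices $v_1,\ldots,v_{k-1}$ in some order. The \emph{column} of $z$ is the sequence of pairs $(w,z)$, where $w$ runs through $\lambda(z)$. We say that $z$ \emph{passes} these indices. The columns of $v_2,\ldots,v_m$, taken in this order, form a \emph{column ordering}. Moving the first pair $(v_1,v_2)$ to the end gives a \emph{shifted column ordering}.

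Up to relabeling, the column orderings form the class $\mathcal{B}_c^{(m)}$ of~\cite{HaBe17,BeHa24}. Hence all their cyclic shifts are generalized serial orderings. Repeating any one of them gives a strategy that is convergent for both fields and all partitions~\cite[Theorem~4.4(i)]{BeHa24}.

For two orderings $\calO_1$ and $\calO_2$, the \emph{alternating strategy} $I(\calO_1,\calO_2)$ takes its pivot pairs from $\calO_1,\calO_2,\calO_1,\calO_2,\ldots$.

\section{Block Jacobi annihilators and stalled runs}\label{sec:stalled}

Let $\Off(A)$ be the matrix $A$ with its diagonal blocks set to zero, and let $\mathcal{N}_{ij}(A)$ be $A$ with the blocks $A_{ij}$ and $A_{ji}$ set to zero. The \emph{block Jacobi annihilator} acts on the Hermitian matrices with zero diagonal blocks by $\calR_{ij}(U)A=U^*\mathcal{N}_{ij}(A)U$. We have
\begin{equation}\label{loss}
\|\calR_{ij}(U)A\|_F^2=\|A\|_F^2-2\|A_{ij}\|_F^2,
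\end{equation}
and every run satisfies $\Off(A^{(k+1)})=\calR_{ij}(U_k)\Off(A^{(k)})$, where $(i,j)$ is the $k$th pivot pair. A \emph{block Jacobi operator} is a product of annihilators along a sequence of pairs.

\begin{Definition}
A finite or infinite run is \emph{stalled} if $A^{(0)}\neq0$ and, at every step, the pivot submatrix of $A^{(k)}$ is zero and $c(U_k)>0$.
\end{Definition}

\begin{Lemma}\label{lm:dich}
Let $\calO$ be a finite sequence containing every pivot pair, and let $I$ be the strategy that repeats $\calO$.
\begin{itemize}
\item[(i)] Suppose that there is no stalled run along $\calO$. Then, for every $\varrho$, there is $\mu<1$ such that $\|\calJ A\|_F\leq\mu\|A\|_F$ for all block Jacobi operators $\calJ$ along $\calO$ with transformations in $\ubce_\pi(\varrho)$. The strategy $I$ is convergent.
\item[(ii)] If there is an infinite stalled run under $I$ with $\inf_kc(U_k)>0$, then its off-norm is a positive constant, and $I$ is not convergent.
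\end{itemize}
\end{Lemma}

\begin{proof}
(i) By compactness, $\|\calJ A\|_F$ attains a maximum $\mu\leq1$ over the admissible transformations and the matrices of norm one. If $\mu=1$, then~\eqref{loss} shows that the maximizer is a stalled run. Thus $\mu<1$. After one period of any run the diagonal blocks are diagonal, and from then on $\off(A^{(k)})=\|\Off(A^{(k)})\|_F\to0$.

(ii) Each diagonal block is zero when its index is next used, and does not change until then. Hence $\off(A^{(k)})=\|A^{(k)}\|_F=\|A^{(0)}\|_F$.
\end{proof}

Vanishing perturbations of the iteration are allowed in~\cite[Section~6]{BeHa24}. In that setting, the two cases are distinguished even by processes in which every pivot submatrix has simple eigenvalues.

\begin{Proposition}\label{prop:pert}
Consider a process $B^{(k+1)}=U_k^*B^{(k)}U_k+E^{(k)}$ under $I$, where $B^{(0)}$ and $E^{(k)}$ are Hermitian, the elementary matrix $U_k$ diagonalizes the pivot submatrix of $B^{(k)}$, and $\inf_kc(U_k)>0$.

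In case \textup{(i)} of Lemma~\ref{lm:dich}, $E^{(k)}\to0$ implies $\off(B^{(k)})\to0$. In case \textup{(ii)}, for any positive numbers $\varepsilon_k$, there is such a process with $\|E^{(k)}\|_F\leq\varepsilon_k$ in which all pivot submatrices have simple eigenvalues, $U_k$ arranges them increasingly, and $\off(B^{(k)})$ has a positive limit.
\end{Proposition}

\begin{proof}
Let $T$ be the length of $\calO$. In case (i), the numbers $\beta_k=\|\Off(B^{(k)})\|_F$ satisfy $\beta_{k+1}\leq\beta_k+o(1)$ and $\beta_{(t+1)T}\leq\mu\beta_{tT}+o(1)$. Hence $\beta_k\to0$. The off-diagonal entries within the diagonal blocks come only from the last $T$ perturbations, so they also tend to zero.

In case (ii), take the stalled run $A^{(k)},U_k$. Let $D_k$ be a real diagonal matrix that is zero outside the $k$th pivot submatrix and has strictly increasing diagonal entries inside it. Put $B^{(k)}=A^{(k)}+U_kD_kU_k^*$. Then $E^{(k)}=U_{k+1}D_{k+1}U_{k+1}^*-D_k$, and it suffices to let $D_k$ tend to zero fast enough.
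\end{proof}

\subsection{The geometry of a stalled run}

Fix a stalled run. The form $u^*A^{(0)}v$ induces a nondegenerate Hermitian form on the nonzero space $W=\F^n/\ker A^{(0)}$. Orthogonality in $W$ always refers to this form. A subspace is \emph{isotropic} if it is orthogonal to itself.

The \emph{content} of an index $i$ at time $k$ is the image in $W$ of the span of the $i$th block column of $U_0\cdots U_{k-1}$. At any time the contents span $W$, and $A^{(k)}_{ij}=0$ exactly when the contents of $i$ and $j$ are orthogonal. A step $(i,j)$ changes only the contents $C_i,C_j$ of its two indices, say to $C_i',C_j'$. Since $U_k$ and its diagonal blocks are invertible,
\begin{equation}\label{step}
C_i+C_j=C_i'+C_j'=C_i'+C_j=C_i+C_j'.
\end{equation}
We call this sum the \emph{space of the step}. It is isotropic, because the pivot submatrix is zero.

A \emph{polarization} is a pair $(X,Y)$ of isotropic subspaces with $X+Y=W$. By nondegeneracy, $X\cap Y=0$, $X^\perp=X$ and $Y^\perp=Y$. In particular, $X$ and $Y$ are maximal isotropic subspaces. Therefore, if one of the four contents in~\eqref{step} equals $X$, then the space of the step is $X$, and likewise for $Y$.

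\begin{Lemma}\label{lm:guard}
Let $(X,Y)$ be a polarization, and let $z$ pass $g$ and then $g'$ in two consecutive steps. If the contents of $g$ and $g'$ are $X$ and $Y$, in some order, either before or after these steps, then the steps do not change them.
\end{Lemma}

\begin{proof}
The spaces of the two steps are $X$ and $Y$. Between the steps, the content of $z$ lies in $X\cap Y=0$. By~\eqref{step}, the old and the new content of $g$ both equal the space of the first step. The same holds for $g'$ and the second step.
\end{proof}

The next lemma is a subspace form of the usual argument for the serial strategies.

\begin{Lemma}\label{lm:star}
Let $z$ pass distinct indices $w_1,\ldots,w_p$, $p\geq1$, in consecutive steps. Let $Z$ and $Z'$ be the contents of $z$ before and after these steps, and let $G$ and $G'$ be the corresponding sums of the contents of $w_1,\ldots,w_p$. Then
\[
Z+G=Z'+G'=Z'+G=Z+G'.
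\]
If $G$ is isotropic, then so is this sum.
\end{Lemma}

\begin{proof}
Let the $i$th step change the contents $Z_{i-1},G_i$ to $Z_i,G_i'$. By~\eqref{step}, neither $Z_i+G$ nor $Z_i+G'$ depends on $i$, and every step preserves the sum of all contents involved. This proves the equalities. If $G$ is isotropic, then each $G_i$ is orthogonal to $Z_{i-1}+G=Z+G$. Finally, $Z$ is isotropic because it lies in the space of the first step.
\end{proof}

\begin{Lemma}\label{lm:color}
Let each of the indices $v_1,\ldots,v_k$, $k\geq3$, have a color $\sX$ or $\sY$, with $v_1$ of color $\sX$ and $v_2$ of color $\sY$. Suppose that a part of a stalled run consists of the columns of $v_3,\ldots,v_k$, and that each $v_i$ passes first the earlier indices of the opposite color and then those of its own color. Suppose also that the contents of $v_1,\ldots,v_k$ span $W$ at the end of this part.

Then the contents $X$ and $Y$ of $v_1$ and $v_2$ at the beginning of the part form a polarization. If $i\geq3$ and $v_i$ has color $\sX$, then its content lies in $Y$ at the beginning and in $X$ at the end. The symmetric statement holds for color $\sY$.
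\end{Lemma}

\begin{proof}
Consider the moment before the column of $v_i$. Let $G$ and $H$ be the sums of the contents of the earlier indices of the opposite and of the same color as $v_i$, respectively. For $i=3$ they are isotropic. Assume this for the given $i$. Let $Z$ be the content of $v_i$ before its column, and let $N_i$ be its content after it has passed the opposite color.

By Lemma~\ref{lm:star}, $N_i+G=Z+G$ and $N_i+H$ are isotropic. After the column, the two sums, now including $v_i$, are $G'$ and $N_i+H$, where $N_i+G'=N_i+G$. They are again isotropic. The span of the contents of $v_1,\ldots,v_i$ is now $S_i=G+H+N_i$, and $N_i\perp S_i$. By induction,
\[
S_i=X+Y+N_3+\cdots+N_i,\qquad N_i\perp S_i,\qquad 3\leq i\leq k.
\]
For $j>i$ we have $N_i\subseteq S_j\perp N_j$. Thus $N_i\perp S_k=W$, and $N_i=0$. Consequently the two sums are always $X$ and $Y$, we have $X+Y=W$, and $Z\subseteq G$.
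\end{proof}

\section{The pivot orderings associated with a subspace system}\label{sec:orderings}

\begin{Definition}
A \emph{subspace system} $\calS$ has unknowns $R_0,\ldots,R_r$ and $s\geq1$ constraints. Each constraint is an \emph{inclusion} $R_a\subseteq R_p+R_q$ or a \emph{separation} $R_p\cap R_q=0$, where the subscripts need not be distinct. A \emph{solution of dimension $d\geq1$} over $\F$ is a family of subspaces of $\F^d$ that satisfies the constraints and has $R_0=\F^d$.
\end{Definition}

We define two shifted column orderings, $\calO_1$ and $\calO_2$, which depend only on $\calS$. The second one will provide a polarization $(X,Y)$. The first one will produce subspaces of $X$ and test the constraints on them. Since every column has to meet all earlier indices, we protect the indices that store these subspaces by the pairs from Lemma~\ref{lm:guard}.

Put
\[
h=(r+1)(s+3)+2s+1,\quad N=2s+6+h,\quad \ell=2s+6+2N,\quad m=\ell+h.
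\]
The indices $2s+7,\ldots,\ell$ are called \emph{guards}. They form the $N$ \emph{guard pairs} $(2s+7,2s+8),\ldots,(\ell-1,\ell)$, each consisting of an odd index followed by an even one. Exactly $N$ indices are not guards. The $h$ indices $\ell+1,\ldots,m$ are called \emph{working indices}.

\subsection{The first ordering}

The enumeration is $1,\ldots,m$. The lists of the indices $3,\ldots,\ell$ are
\begin{equation}\label{lists}
\begin{gathered}
\lambda(3)=(2,1),\qquad\lambda(4)=(3,1,2),\\
\lambda(z)=(1,2,\ldots,z-3,\,z-1,\,z-2),\quad 5\leq z\leq\ell.
\end{gathered}
\end{equation}
Each working index gets a name and a \emph{tail}, which is a short sequence of earlier indices that are not guards. The names are assigned to $\ell+1,\ldots,m$ in the order of the following table. In its second row they are taken by increasing $j$. We put $x_{0,0}=7$ and abbreviate $x_a=x_{a,s+1}$.
\[
\begin{array}{l|l}
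\text{working indices}&\text{tails}\\ \hline
x_{a,0},\quad 1\leq a\leq r&(5)\\
x_{a,j},\quad 0\leq a\leq r,\ 1\leq j\leq s+1&(x_{a,j-1})\\
y_a,\quad 0\leq a\leq r&(x_a,\,x_{a,0})\\
t_1,u_1,\ldots,t_s,u_s&(x_p)\text{ for }t_j,\quad(x_q,\,t_j,\,w_j)\text{ for }u_j\\
f_1,f_2&(5,3,1)\text{ for }f_1,\quad(6,4,2)\text{ for }f_2
\end{array}
\]
In the fourth row, $p$ and $q$ are taken from the $j$th constraint, and
\[
w_j=\begin{cases}x_{a,j},&\text{if this constraint is }R_a\subseteq R_p+R_q,\\ 2j+6,&\text{if this constraint is }R_p\cap R_q=0.\end{cases}
\]

The list of a working index $z$ is formed as follows. Write down the guard pairs in increasing order. Insert the earlier indices that are neither guards nor in the tail of $z$ into the gaps between consecutive guard pairs, at most one in each gap. There are $N-1$ gaps, so this is possible. Then append the tail. Let $\calO_1$ be the resulting shifted column ordering. It ends with the pair $(1,2)$.

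\subsection{The second ordering}

We first assign a \emph{type} to each index. The indices of type $\sY$ are the even indices up to $\ell$, the index $f_2$, and the indices $t_j,u_j$ that belong to separations. All others have type $\sX$. The indices
\begin{equation}\label{marked}
1,\quad2,\quad\ell-1,\quad\ell,\quad x_{a,0}\ (0\leq a\leq r),\quad w_j\ (1\leq j\leq s)
\end{equation}
are \emph{marked}. The \emph{color} of a marked index is its type, and the color of any other index is the opposite of its type.

The enumeration starts with $\ell-1,\ell$, continues with the other indices greater than $4$ in increasing order, and ends with $1,2,3,4$. Each index passes first the earlier indices of the opposite color and then those of its own color. Within each of the two groups, it follows the enumeration in reverse. Let $\calO_2$ be the resulting shifted column ordering. It ends with the pair $(\ell-1,\ell)$.

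Both orderings are generalized serial and can be computed from $\calS$ in polynomial time.

\section{Convergence of the block Jacobi method under the alternating strategies}\label{sec:conv}

\begin{Theorem}\label{tm:main}
Let $\calO_1,\calO_2$ be the orderings associated with a subspace system $\calS$. Let $\F$ be $\R$ or $\C$, and let $\pi=(n_1,\ldots,n_m)$.
\begin{itemize}
\item[(i)] If $\calS$ has no solution over $\F$ of dimension at most $n_1$, then there is no stalled run along $\calO_1,\calO_2$. Hence $I(\calO_1,\calO_2)$ is convergent, with a uniform contraction in each period as in Lemma~\ref{lm:dich}\textup{(i)}.
\item[(ii)] If $\calS$ has a solution over $\F$ of dimension $d\leq\min_in_i$, then there is a periodic stalled run under $I(\calO_1,\calO_2)$. Its transformations satisfy $c(U_k)\geq c_0$, where $c_0>0$ does not depend on $\pi$.
\end{itemize}
In particular, $I(\calO_1,\calO_2)$ is convergent over $\F$ for the block size $b$ if and only if $\calS$ has no solution over $\F$ of dimension at most $b$.
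\end{Theorem}

We prove the two assertions separately.

\subsection{From a stalled run to a solution}

Assume that a stalled run along $\calO_1,\calO_2$ is given. Lemma~\ref{lm:color} applies to $\calO_2$ without its last pair. The last step of $\calO_1$ involves only the indices $1$ and $2$. We conclude that, after the column $m$ of $\calO_1$,
\begin{itemize}
\item[(E1)] the contents $X$ and $Y$ of $\ell-1$ and $\ell$ form a polarization;
\item[(E2)] the contents of all $x_{a,0}$, and of the $w_j$ belonging to inclusions, lie in $Y$;
\item[(E3)] the contents of the $w_j$ belonging to separations lie in $X$.
\end{itemize}
In the rest of this subsection all columns are those of $\calO_1$. An index $i\leq\ell$ is called \emph{correct} at a given time if its content is $X$ for odd $i$, and $Y$ for even $i$.

\begin{Lemma}\label{lm:correct}
All indices $1,\ldots,\ell$ are correct after the column $\ell$. The guards remain correct throughout the working columns.
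\end{Lemma}

\begin{proof}
The indices $\ell-1$ and $\ell$ are adjacent in the list of every working index. By (E1) and Lemma~\ref{lm:guard}, applied backward in time, they are correct after the column $\ell$.

Suppose that $z-1$ and $z$ are correct after the column $z$, where $5\leq z\leq\ell$. This column ends with the steps $(z-1,z)$ and $(z-2,z)$. Their spaces are the final contents of $z-1$ and $z$, respectively. Hence the content of $z$ between the two steps lies in $X\cap Y=0$. By~\eqref{step}, the contents of $z-1$ and $z-2$ before the column were equal to the spaces of these two steps, so both indices were correct. By downward induction, $z-1$ and $z$ are correct after the column $z$ for all $4\leq z\leq\ell$.

In particular, the contents of $3$ and $4$ span $W$ after the column $4$. Apply Lemma~\ref{lm:color} to the columns $3$ and $4$, coloring the indices by their types. The initial contents $X',Y'$ of $1,2$ form a polarization with $X\subseteq X'$ and $Y\subseteq Y'$. Thus $X'=X$ and $Y'=Y$. Since $1$ and $2$ are adjacent in $\lambda(3)$ and in $\lambda(4)$, all of $1,2,3,4$ are correct after the column $4$.

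For $5\leq z\leq\ell$, every entry of $\lambda(z)$ has a neighbor of the opposite parity. Lemma~\ref{lm:guard} and upward induction now show that $1,\ldots,z$ are correct after the column $z$. The last assertion follows from Lemma~\ref{lm:guard} applied to the guard pairs.
\end{proof}

Let $\xi$ and $\eta$ be the projections of $W=X\oplus Y$ onto $X$ and $Y$. The images of the content of an index under $\xi$ and $\eta$ are called its \emph{$X$-part} and \emph{$Y$-part}.

\begin{Lemma}\label{lm:parts}
In the column of a working index $z$, the following holds.
\begin{itemize}
\item[(a)] Every index other than $z$ that is not in the tail keeps its $X$-part and its $Y$-part.
\item[(b)] The first entry of the tail keeps its $X$-part.
\item[(c)] While $z$ passes the tail, its $X$-part lies in the sum of the $X$-parts that the entries passed so far had before the column.
\end{itemize}
\end{Lemma}

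\begin{proof}
The guards are covered by Lemma~\ref{lm:correct}, and the indices greater than $z$ are not used. Consider a step $(w,z)$, where $w$ is not a guard, and let it change the contents $C,Z$ of $w,z$ to $C',Z'$.

If $w$ immediately follows a guard pair, then $Z\subseteq Y$, because the space of the preceding step is $Y$. The relation $C'+Z=C+Z$ gives $\xi C'=\xi C$. If $w$ immediately precedes a guard pair, then $Z'\subseteq X$, and $C'+Z'=C+Z'$ gives $\eta C'=\eta C$. This proves (a) and (b). The index $z$ enters the tail with zero $X$-part, so (c) follows from $Z'\subseteq Z+C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tm:main}\textup{(i)}]
We extract a solution from the stalled run. Let $R_{a,j}$ be the $X$-part of $x_{a,j}$ after its own column. In particular, $R_{0,0}=X$. By Lemmas~\ref{lm:correct} and~\ref{lm:parts}, this $X$-part can change later only in a column whose tail contains $x_{a,j}$ in a position other than the first. For $x_{a,0}$ the only such column is $y_a$. For $1\leq j\leq s$ it can only be $u_j$, and for $x_a=x_{a,s+1}$ there is none.

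\emph{The copies agree.} Lemma~\ref{lm:parts}(c) gives
\[
R_{a,0}\supseteq R_{a,1}\supseteq\cdots\supseteq R_{a,s+1}.
\]
Consider the last step of the column $y_a$. Let $C,C'$ be the contents of $x_{a,0}$ before and after it, and let $Z$ be the content of $y_a$ before it. Then $\xi C=R_{a,0}$ and $\xi Z\subseteq R_{a,s+1}$. The $X$-part $\xi C'$ never changes again, so it is zero by (E2). Since $C\subseteq Z+C'$, we get $R_{a,0}\subseteq R_{a,s+1}$. Hence $R_{a,j}$ does not depend on $j$. Denote it by $R_a$, and note that $R_0=X$.

\emph{The inclusions hold.} Let the $j$th constraint be $R_a\subseteq R_p+R_q$. After the column $t_j$, the $X$-part of $t_j$ lies in $R_p$. Thus, when $u_j$ arrives at $w_j$, its $X$-part lies in $R_p+R_q$. The $X$-part of $w_j$ is $R_a$ before this step, and zero after it by (E2). As above, \eqref{step} gives $R_a\subseteq R_p+R_q$.

\emph{The separations hold.} Let the $j$th constraint be $R_p\cap R_q=0$. The even index $w_j$ occurs only in the tail of $u_j$. By Lemmas~\ref{lm:correct} and~\ref{lm:parts}(a), its content before the step $(w_j,u_j)$ is $Y$. Hence the space of this step is $Y$. The new content of $w_j$ lies in $Y$, and its $Y$-part is zero by (E3) and Lemma~\ref{lm:parts}(a). So this content is zero, and by~\eqref{step} the content of $u_j$ before the step was $Y$.

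It follows that the space of the preceding step $(t_j,u_j)$ is also $Y$. That is,
\[
T+Z=Y,
\]
where $T$ is the content of $t_j$ just after the step $(x_p,t_j)$, and $Z$ is the content of $u_j$ just after the step $(x_q,u_j)$. The subspace $T$ is orthogonal to the content of $x_p$ after the step $(x_p,t_j)$. Since $T\subseteq Y$, it is also orthogonal to $Y$, and therefore to the $X$-part $R_p$ of that content. In the same way $Z\perp R_q$. Hence
\[
R_p\cap R_q\subseteq X\cap Y^\perp=X\cap Y=0.
\]

We have obtained a solution of dimension $\dim X$. This dimension is positive because $X^\perp=X$ and $W\neq0$. It is at most $n_1$ because $X$ is a content of the index $1$.
\end{proof}

\subsection{From a solution to a periodic run}

We work with the block size $d$ and with the matrices
\[
A=K^*\begin{bmatrix}0&I_d\\I_d&0\end{bmatrix}K,\qquad K=[K_1\ \cdots\ K_m],\qquad K_i=\begin{bmatrix}M_i\\0\end{bmatrix}\ \text{ or }\ K_i=\begin{bmatrix}0\\M_i\end{bmatrix},
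\]
where $M_i\in\F^{d\times d}$. The index $i$ is on the \emph{side} $\sX$ in the first case and on the side $\sY$ in the second. Its \emph{weight} is $P_i=M_iM_i^*$, and its \emph{range} is the range of $P_i$. An index of zero weight is \emph{empty} and belongs to both sides. The block $A_{ij}$ is zero if $i$ and $j$ are on the same side, and it equals $M_i^*M_j$ otherwise. In this subsection, orthogonality refers to the standard inner product of $\F^d$.

A step replaces $K$ by $KU$. Multiplying $U$ on the right by a block diagonal unitary matrix does not change $c(U)$. Using this freedom and the polar decomposition, we always keep $M_i=P_i^{1/2}$. Then the sides and the weights determine $A$.

\begin{Lemma}\label{lm:moves}
Each of the following moves can be made by a step $(i,j)$ with zero pivot submatrix and $c(U)>0$. None of them changes the sum of the weights on either side.
\begin{itemize}
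\item[(a)] If $i$ and $j$ are on the same side or have orthogonal ranges, the step can be \emph{idle}, that is, $U=I$.
\item[(b)] If $j$ is empty and $0\preceq Q\preceq\theta P_i$ with $0<\theta<1$, then $j$ can \emph{take} the weight $Q$ from $i$ and join its side. The range of $i$ does not change. In particular, $j$ can take any subspace of the range of $i$ as its own range.
\item[(c)] If $i$ and $j$ are on the same side and the range of $i$ contains that of $j$, then $i$ can \emph{absorb} $j$. The new weights are $P_i+P_j$ and $0$.
\item[(d)] If $i$ and $j$ are on the same side, the range of $i$ can be enlarged to the sum of the two ranges.
\end{itemize}
\end{Lemma}

\begin{proof}
The pivot submatrix is zero in all four cases, and (a) is clear. In the other cases $[M_i\ M_j]$ is multiplied by a unitary matrix $\widehat U$, which preserves $P_i+P_j$.

For (b), write $Q=M_iTM_i^*$ with $0\preceq T\preceq\theta I$, and use
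\[
\widehat U=\begin{bmatrix}(I-T)^{1/2}&T^{1/2}\\-T^{1/2}&(I-T)^{1/2}\end{bmatrix}.
\]
To obtain a prescribed range, let $Q$ be a small multiple of the orthogonal projector onto it. For (c), write $M_j=M_iT$, and use
\[
\widehat U=\begin{bmatrix}I&-T\\T^*&I\end{bmatrix}\begin{bmatrix}(I+TT^*)^{-1/2}&0\\0&(I+T^*T)^{-1/2}\end{bmatrix}.
\]
For (d), the matrix $[M_i\ M_j]$ has rank at most $d$. So there is a unitary $\widehat U$ for which the first $d$ columns of $[M_i\ M_j]\widehat U$ span its whole range. This is an open condition on $\widehat U$, and the unitary matrices with invertible diagonal blocks are dense by the CS decomposition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tm:main}\textup{(ii)}]
Let $R_0,\ldots,R_r$ be a solution of dimension $d$. Initially, the indices $1$ and $4$ are on the side $\sX$, and the indices $2$ and $3$ are on the side $\sY$. These four have the weight $I_d$, and all others are empty. Thus $A_{12}=I_d\neq0$. Every step not mentioned below is idle and involves an empty index.

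The sweep $\calO_1$ is carried out as follows.
\begin{itemize}
\item In the column $3$, the index $3$ is absorbed by $2$ and then takes the range $\F^d$ from $1$. In the column $4$, the step $(3,4)$ is idle, as both indices are on the side $\sX$. Then $4$ is absorbed by $1$ and takes the range $\F^d$ from $2$. For $5\leq z\leq\ell$, the index $z$ takes the range $\F^d$ from $z-2$. Now every index up to $\ell$ has the range $\F^d$, and its side is its type.
\item Each working index $x_{a,j}$ takes the range $R_a$ from the only entry of its tail. Each $y_a$ takes $R_a$ from $x_a$ and absorbs $x_{a,0}$.
\item For an inclusion, $t_j$ takes $R_p$ from $x_p$. Then $u_j$ takes $R_q$ from $x_q$, enlarges its range to $R_p+R_q$ at $t_j$, and absorbs $w_j$, whose range is $R_a\subseteq R_p+R_q$.
\item For a separation, $t_j$ takes $R_p^\perp$ from the last guard $\ell$, which is on the side $\sY$. Its step with $x_p$ is idle, since the ranges are orthogonal. In the same way $u_j$ takes $R_q^\perp$ from $\ell$ and passes $x_q$ idly. At $t_j$ it enlarges its range to $R_p^\perp+R_q^\perp=(R_p\cap R_q)^\perp=\F^d$, and then it absorbs $w_j$.
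\item The index $f_1$ takes $\F^d$ from $5$ and absorbs $3$ and $1$. The index $f_2$ takes $\F^d$ from $6$ and absorbs $4$ and $2$. The final step $(1,2)$ is idle.
\end{itemize}
After this sweep, the side of every nonempty index is its type. The indices $\ell-1$ and $\ell$ have the range $\F^d$. All other marked indices are empty, and so are $3$ and $4$.

In the sweep $\calO_2$, consider in turn the columns of the indices other than $1,2,3,4$. If such an index $z$ is nonempty, it is not marked, so it first passes the earlier indices whose color equals its side. By induction these are empty, except for the last one. That one is $\ell-1$ or $\ell$; it is on the side of $z$ and has the range $\F^d$. Let it absorb $z$. After these columns, $\ell-1$ and $\ell$ are the only nonempty indices, and each has the weight $2I_d$.

In the next two columns, $1$ takes the weight $\frac32I_d$ from $\ell-1$, and $2$ takes the weight $\frac32I_d$ from $\ell$. The index $3$ has color $\sY$, so the second group in its list starts with $2$ and ends with $\ell$. It takes $\frac12I_d$ from $2$ and absorbs $\ell$. Similarly, $4$ takes $\frac12I_d$ from $1$ and absorbs $\ell-1$. The final step $(\ell-1,\ell)$ is idle.

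We have returned to the initial matrix. Repeating these steps gives a periodic stalled run. Let $c_0>0$ be the smallest of the finitely many values $c(U_k)$. For a partition with all $n_i\geq d$, enlarge the blocks of $A^{(k)}$ by zero rows and columns, and let $U_k$ act as the identity on the new coordinates. This does not change $c(U_k)$.
\end{proof}

\section{The element-wise Jacobi method}\label{sec:element}

Solutions of any fixed dimension can also be detected by the element-wise method. Let $\calO$ be a shifted column ordering with the enumeration $v_1,\ldots,v_m$, and let $b\geq1$. Replace each index $v$ by a block of \emph{elements} $v^1,\ldots,v^b$, and enumerate the elements block by block. The list of $z^i$ consists of the blocks $w^1,\ldots,w^b$, where $w$ runs through $\lambda(z)$, followed by $z^1,\ldots,z^{i-1}$. In the resulting column ordering, move the columns of the first $2b$ elements to the end. We obtain a generalized serial ordering $\calO[b]$ for the matrices of order $mb$.

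\begin{Theorem}\label{tm:element}
Let $\calO_1,\calO_2$ be associated with a subspace system $\calS$. The strategy $I(\calO_1[b],\calO_2[b])$ is convergent for the element-wise method over $\F$ if and only if $\calS$ has no solution over $\F$ of dimension at most $b$.
\end{Theorem}

\begin{proof}
Two adjacent steps with disjoint pivot pairs can be interchanged without changing their pivot submatrices or their combined effect. Such interchanges bring $\calO[b]$ to the following form. Each pair $(w,z)$ of $\calO$, with $w$ earlier than $z$, is replaced by a \emph{rectangle}, in which $z^1,\ldots,z^b$ successively pass $w^1,\ldots,w^b$. The last rectangle of the column of $z$ is followed by the \emph{triangle} of $z$, which is the column-cyclic sweep inside the block $z$. The triangle of $v_1$ immediately precedes the rectangle $(v_1,v_2)$.

Let $U$ be the product of the transformations in a rectangle $(w,z)$. Before $z^i$ starts passing, the basis vectors of the block $w$ are combinations of the original ones and of the original vectors of $z^1,\ldots,z^{i-1}$. Hence $U_{zz}$ is triangular, and
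\begin{equation}\label{det}
|\det U_{zz}|=\text{the product of the $b^2$ cosines in the rectangle}.
\end{equation}

Suppose that $\calS$ has no solution of dimension at most $b$. By Lemma~\ref{lm:dich}, it suffices to exclude an element-wise stalled run of two periods. In such a run, call a block isotropic if the sum of the contents of its elements is isotropic. By Lemma~\ref{lm:star}, a block is isotropic after its triangle, and an isotropic block $w$ remains so throughout a rectangle $(w,z)$. Therefore all blocks are isotropic after the first sweep.

Now consider a rectangle $(w,z)$ that starts with two isotropic blocks. Let $Z_i$ be the initial content of $z^i$, and let $G_i$ be the sum of the contents in the block $w$ after $z^1,\ldots,z^i$ have passed. Lemma~\ref{lm:star} gives $Z_i\perp G_{i-1}$ and $G_{i-1}\subseteq G_i+Z_i$. Thus
\[
G_0\subseteq G_{i-1}+Z_1+\cdots+Z_{i-1}\perp Z_i,
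\]
so the sum of the contents of both blocks is isotropic. It follows that, after the first sweep, all blocks stay isotropic and every rectangle has a zero block pivot submatrix. Combine each triangle with its adjacent rectangle. By~\eqref{det}, the second period becomes a stalled run along $\calO_1,\calO_2$ with the block size $b$. This contradicts Theorem~\ref{tm:main}(i).

Conversely, suppose that a solution exists, and take the periodic stalled run with the block size $b$. The block columns of its accumulated transformations span mutually orthogonal subspaces $E_1,\ldots,E_m$ of $\F^{mb}$. We construct an element-wise run that has the same subspaces after every rectangle, using identity transformations in the triangles. All its pivot submatrices will be zero, since the form given by $A^{(0)}$ vanishes on $E_w+E_z$ at the block step $(w,z)$.

Let this block step replace $E_z$ by $E_z'$. Since the diagonal blocks of its transformation are invertible, $E_z'\cap E_w=0$. Let $e$ be the current basis vector of $z^1$. Then $E_z'\cap(\F e+E_w)$ is spanned by a unit vector $u$ with a positive coefficient at $e$. Expand $u$ in the current basis vectors of $z^1,w^1,\ldots,w^b$. The $b$ plane rotations of $z^1$ can carry $e$ through the normalized partial sums of this expansion to $u$, and their cosines are positive.

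The orthogonal complement of $u$ in $E_z'$ meets the new span of the block $w$ trivially, so we can continue in the same way with $z^2,\ldots,z^b$. In the end the block $z$ spans $E_z'$, and the block $w$ spans its orthogonal complement in $E_w+E_z$. The left side of~\eqref{det} depends only on $E_z$ and $E_z'$, and is at least $c_0^b$. Hence every cosine is at least $c_0^b$, and Lemma~\ref{lm:dich}(ii) applies.
\end{proof}

\section{Applications to the classification of the pivot strategies}\label{sec:appl}

The relation $R=R_p+R_q$ is equivalent to the three inclusions $R\subseteq R_p+R_q$, $R_p\subseteq R+R$ and $R_q\subseteq R+R$. With auxiliary unknowns, a subspace system can therefore express any inclusion or equality between sums of unknowns, and it can require a sum to be direct.

\begin{Corollary}\label{cor:threshold}
For every $k\geq2$ there are two generalized serial orderings whose alternation is convergent for the block size $b$, over either field, if and only if $b<k$.
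\end{Corollary}

\begin{proof}
Consider the system
\[
R_0=E_1\oplus\cdots\oplus E_k,\qquad D_i\oplus E_1=D_i\oplus E_i=E_1\oplus E_i,\quad2\leq i\leq k.
\]
A subspace $D_i$ exists exactly when $\dim E_i=\dim E_1$. So there is a solution of dimension $d$ exactly when $k$ divides $d$. Apply Theorem~\ref{tm:main}.
\end{proof}

The next lemma is von Staudt's construction for matrices (cf.~\cite{KuYa22}). We include a proof in the form we need.

\begin{Lemma}\label{lm:staudt}
Given finitely many polynomial equations with integer coefficients in noncommuting unknowns, one can construct in polynomial time a subspace system with the following property. It has a solution of dimension $d$ over $\F$ if and only if $d=3e$ and the equations have a solution in $e\times e$ matrices over $\F$.
\end{Lemma}

\begin{proof}
After introducing auxiliary unknowns, we may assume that each equation has the form $T=I$, $T''=T'T$ or $T''=T+T'$.

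Require $R_0=E_1\oplus E_2\oplus E_3$. For $i<j$, the condition $\Gamma\oplus E_j=E_i\oplus E_j$ says that
\[
\Gamma=\Gamma_{ij}(T)=\{v-Tv\mid v\in E_i\}
\]
for a linear map $T:E_i\to E_j$. This map is invertible exactly when also $\Gamma\oplus E_i=E_i\oplus E_j$. Comparing components, we find that
\begin{equation}\label{prod}
\Gamma_{13}(T'')\subseteq\Gamma_{12}(T)+\Gamma_{23}(T')\quad\Longleftrightarrow\quad T''=T'T.
\end{equation}
Introduce the graphs of three invertible maps $I_{12},I_{23},I_{13}$, and require $I_{13}=I_{23}I_{12}$. We can then identify $E_1,E_2,E_3$ with $\F^e$ so that these maps become the identity.

Represent each matrix unknown by three graphs, one for each pair $i<j$. Two conditions~\eqref{prod}, each with one factor equal to $I$, force the three maps to coincide. The equation $T=I$ is expressed by $\Gamma_{12}(T)\subseteq\Gamma_{12}(I)$, and products are expressed by~\eqref{prod}. For a sum, introduce an unknown $D$ with
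\[
D\oplus E_2\oplus E_3=R_0,\qquad D\subseteq\Gamma_{12}(T)+E_3,\qquad D\subseteq\Gamma_{13}(T')+E_2.
\]
These conditions say that $D=\{(v,-Tv,-T'v)\mid v\in\F^e\}$. Then $\Gamma_{13}(T'')\subseteq D+\Gamma_{23}(I)$ holds exactly when $T''=T+T'$.
\end{proof}

We use two results from group theory. By Bridson and Wilton~\cite[Theorem~A]{BrWi15}, no algorithm can decide from a finite presentation whether the presented group has a nontrivial finite quotient. By Mal'cev~\cite{Mal40}, a finitely generated group of invertible matrices over a field is residually finite. In particular, if such a group is nontrivial, it has a nontrivial finite quotient.

\begin{Theorem}\label{tm:undec}
Fix $\F\in\{\R,\C\}$. There is no algorithm which, given $m$ and two generalized serial orderings $\calO_1,\calO_2$ on $m$ indices, decides whether $I(\calO_1,\calO_2)$ is convergent over $\F$ for all block sizes. The same holds if all partitions with $m$ parts are allowed, and if convergence is replaced by $\varrho$-convergence for any fixed $0<\varrho\leq1$.
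\end{Theorem}

\begin{proof}
Let $G=\langle g_1,\ldots,g_k\mid\omega_1,\ldots,\omega_l\rangle$. Consider the equations
\begin{equation}\label{group}
T_iT_i'=I\ \ (1\leq i\leq k),\qquad\omega_j(T,T')=I\ \ (1\leq j\leq l),\qquad\sum_{i=1}^k(T_i-I)Z_i=I,
\end{equation}
where $\omega_j(T,T')$ is obtained by substituting $T_i$ for $g_i$ and $T_i'$ for $g_i^{-1}$.

If~\eqref{group} has a solution in matrices of some order $e\geq1$, then $g_i\mapsto T_i$ is a representation of $G$. It is nontrivial by the last equation. By Mal'cev's theorem, $G$ has a nontrivial finite quotient.

Conversely, given such a quotient, let $G$ act by translations on the nonzero space of real functions on the quotient with zero sum. This action is orthogonal and has no nonzero fixed vector. Let $T_i$ represent $g_i$. A vector orthogonal to the ranges of all $T_i-I$ is fixed, so these ranges span the space. Hence~\eqref{group} has a real solution.

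Apply Lemma~\ref{lm:staudt} to~\eqref{group}, and construct $\calO_1,\calO_2$ from the resulting subspace system. If $G$ has no nontrivial finite quotient, then $I(\calO_1,\calO_2)$ is convergent for every partition by Theorem~\ref{tm:main}(i). Otherwise, Theorem~\ref{tm:main}(ii) gives a periodic stalled run with $c(U_k)\geq c_0$ for every sufficiently large block size $b$. Since $\gamma_{ij}\to0$ as $b\to\infty$, for large $b$ its transformations belong to $\ubce_\pi(1)$, and so to every class $\ubce_\pi(\varrho)$. An algorithm for any of the stated problems would thus contradict the theorem of Bridson and Wilton.
\end{proof}

Testing the small block sizes cannot replace the missing criterion.

\begin{Corollary}
Fix $\F\in\{\R,\C\}$. There is no computable function $f$ such that every alternation of two generalized serial orderings on $m$ indices that is convergent for all block sizes up to $f(m)$ is convergent for all block sizes.
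\end{Corollary}

\begin{proof}
The solvability of a subspace system in a given dimension is a first-order statement about real numbers, so it is decidable~\cite{Tar51}. By Theorem~\ref{tm:main}, such a function would reduce solvability in some dimension to finitely many of these tests. This is impossible by the preceding proof.
\end{proof}

\begin{Corollary}\label{cor:poly}
Given a finite system of polynomial equations with integer coefficients, one can construct in polynomial time two generalized serial orderings with the following property. For each $\F\in\{\R,\C\}$, their alternation is convergent for the element-wise Jacobi method over $\F$ if and only if the system has no solution in $\F$.

In particular, there is such an alternating strategy that is convergent for the real symmetric matrices and is not convergent for the complex Hermitian matrices of the same order. Over either field, deciding whether such a strategy is convergent for the element-wise method is coNP-hard.
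\end{Corollary}

\begin{proof}
Apply Lemma~\ref{lm:staudt} and Theorem~\ref{tm:element} with $b=3$, which forces $e=1$. The equation $x^2+1=0$ separates the two fields. An instance of 3-SAT is expressed by the equations $x_i^2=x_i$ and one cubic equation for each clause.
\end{proof}

\section{Conclusion and open problems}\label{sec:concl}

The block Jacobi operators of a single generalized serial ordering yield convergence over both fields and for all partitions. Once two such orderings alternate, convergence in the sense of Definition~\ref{def:conv} can depend on the field and on the block size, and no algorithmic criterion describes the strategies that are convergent for all block sizes. Thus the extensions from real to complex matrices and from elements to blocks, proved for the generalized serial class in~\cite{HaBe17,HaBe21,BeHa24}, are not instances of a general principle for periodic strategies.

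We do not know whether the problem remains undecidable for a single cyclic ordering. Our proof uses every pivot pair twice, once to obtain the polarization and once to enforce the constraints. It is also natural to ask whether Corollary~\ref{cor:poly} holds when the angles are restricted to $[-\pi/4,\pi/4]$, since the positive lower bound on the cosines in our runs may be smaller than $1/\sqrt2$. Finally, it would be interesting to remove the perturbations from Proposition~\ref{prop:pert} and to obtain the same results for a fixed core algorithm in exact arithmetic.

\end{document}
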